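# THE OPTIMAL SIZE–ACCURACY TRADE-OFF OF EIGENVALUE BOUNDS FOR QUADRATIC MAXIMIZATION OVER THE ℓ₁ UNIT BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of an indefinite matrix $Q$ estimates the maximum of $x^TQx$ over the $\ell_1$ ball of $\mathbb R^n$ within a factor $n$. We determine how much is gained by using instead the largest eigenvalue of a matrix of order $m$ that depends linearly on $Q$. For $n^2\le m\le 2^n$ the best possible factor is $\Theta(n/\log m)$, and an explicit family of ellipsoids attains it. The lower bound extends to lifted relaxations with a positive projection map and at most $cn^2/\log m$ linear constraints. Shor's relaxation of any reformulation with at most $cn^2/\log n$ quadratic constraints loses a factor $\Omega(n)$, whatever the number of auxiliary variables. Both extensions fail if $n(n+1)/2$ constraints are allowed.

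**Keywords.** Non-convex quadratic optimization, ℓ₁ ball, eigenvalue bounds, semidefinite relaxation, lower bounds.

## 1. Introduction

Eigenvalue computations and semidefinite relaxations are the usual sources of bounds in non-convex quadratic optimization. This note is about their limits on the problem

$$[QPL1]\qquad v_*(Q):=\max\{x^TQx:\ \|x\|_1\le 1,\ x\in\mathbb R^n\}.$$

Pinar and Teboulle [17] started from the estimate $\lambda_{\max}(Q)/n\le v_*(Q)\le\lambda_{\max}(Q)$ for indefinite $Q$. They found that lifting followed by convexification only returns $\lambda_{\max}(Q)$, even after auxiliary variables are added. They then derived a bound of Nesterov [15] by writing the ball as a union of ellipsoids, and asked for better bounds of known quality.

We answer this question, up to absolute constants, for a large class of bounds. Let $\mathcal A$ be any linear map into the symmetric matrices of order $m$ such that the positive part of $\lambda_{\max}(\mathcal A(Q))$ always bounds $v_*(Q)$. We prove that this bound loses a factor $\Omega(n/\log m)$ on some $Q$. For $n^2\le m\le2^n$, finitely many of the ellipsoids of [17] achieve $O(n/\log m)$. Thus a factor $n^{1-\varepsilon}$, with $0<\varepsilon<1$ fixed, costs order $\exp(\Theta(n^\varepsilon))$, and a constant factor costs exponential order.

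The lower bound survives the addition of $cn^2/\log m$ linear constraints, provided that the projection from the lifted space preserves positive semidefiniteness. A special case explains the negative findings of [17]: no reformulation with at most $cn^2/\log n$ quadratic constraints has a Shor relaxation of ratio $o(n)$. Relaxations with about $n^2$ or more constraints, such as Nesterov's or Lasserre's, are not covered. Some such restriction is needed, since we show that one of them has ratio $O(n/\log^2 n)$.

Several results on [QPL1] have appeared since [17]. Bomze, Frommlet and Rubey [4] introduced a doubly nonnegative bound. Xia [20] disproved the exactness conjectured in [17, Problem 2]. Hsia [7] proved that the problem is NP-hard and that the non-convex lifted bound of [17] is exact. For one particular relaxation, recalled in Section 4.5, Bandeira, Mixon and Steinerberger [2] proved a ratio $\Omega(\sqrt n)$, against the upper bound $n$ of Balan and Jiang [1]. Bhattiprolu [3] excluded polynomial-time approximation within $2^{\log^{1-\varepsilon}n}$, unless NP has randomized quasi-polynomial algorithms. Our bounds are unconditional, but concern relaxations rather than all algorithms. For other convex sets, size lower bounds are known for linear matrix inequalities without projection [10, 18], for small semidefinite blocks [19], and for general semidefinite formulations [11, 16]. We know of no earlier matching size–accuracy bounds for [QPL1].

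The proof borrows several ideas. Von Neumann entropy was used to simplify semidefinite factorizations in [11], and our entropy count is of the kind used by Nayak [14]. The normalization in Section 4.3 is that of the "pretty good measurement" [5]. Replacing an orthonormal basis by Gaussian variables comes from the invariance principle [13]. An appendix contains two probabilistic lemmas.

We write $S_n$ for the real symmetric matrices of order $n$, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\mathbf B_1$ for the $\ell_1$ unit ball. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. Logarithms are natural, and $n\ge2$.

## 2. Lifted bounds and their ratio

A *lifting* of order $m$ with $N\ge1$ constraints consists of

- a linear map $\pi:S_m\to S_n$ which is *positive*, meaning that $Z\succeq0$ implies $\pi(Z)\succeq0$;
- a linear map $A:S_m\to\mathbb R^N$ and a convex set $\mathcal F\subset\mathbb R^N$.

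We call $Z$ *feasible* if $Z\succeq0$ and $A(Z)\in\mathcal F$. We require that every $xx^T$ with $x\in\mathbf B_1$ equal $\pi(Z)$ for some feasible $Z$. The resulting bound is

$$u(Q):=\sup\{\langle Q,\pi(Z)\rangle:\ Z\text{ feasible}\}\ \ge\ v_*(Q).$$

Its *ratio* is the least $\alpha\in[1,\infty]$ such that $u\le\alpha v_*$ on $S_n$. The set $\mathcal F$ need not be tractable. The *multiplicity* of the lifting is

$$r:=\max_{a\in\mathbb R^n}\operatorname{rank}\pi^*(aa^T),\qquad 1\le r\le m,$$

where $\pi^*$ is the adjoint map, which is also positive.

**Shor relaxations.** Describe $\mathbf B_1$ by $N$ quadratic forms in a vector $(x,y)\in\mathbb R^m$, using a homogenizing coordinate if there are linear terms. Replace $(x,y)(x,y)^T$ by $Z\succeq0$, and replace the set of allowed values of the forms by its convex hull. This is a lifting in which $\pi(Z)$ is the leading block of $Z$, so $r=1$ whatever $m$ is. The bi-dual in [17, Section 5] is the case $m=N=n$.

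**Eigenvalue bounds.** Let $\mathcal A:S_n\to S_m$ be linear. Suppose that

$$u(Q)=\max\{0,\lambda_{\max}(\mathcal A(Q))\}$$

satisfies $v_*\le u\le\alpha v_*$ for some finite $\alpha$. We call $u$ an *eigenvalue bound of order $m$*. If $Q\preceq0$ then $v_*(Q)=0$, so $\mathcal A(Q)\preceq0$. Hence $\pi=\mathcal A^*$ is automatically positive. Moreover, $u$ is the support function of the compact convex set $\{\pi(Z):Z\succeq0,\ \operatorname{tr}Z\le1\}$. Since $u\ge v_*$, this set contains every $xx^T$ with $x\in\mathbf B_1$. So every eigenvalue bound comes from a lifting with $N=1$.

## 3. Generating bounds: finitely many ellipsoids

For $1\le k\le n$, fix a partition of $\{1,\dots,n\}$ into nonempty blocks $I_1,\dots,I_k$ of sizes

$$n_j\le\lceil n/k\rceil\le 2n/k. \tag{1}$$

For each vector $a$ of $k$ positive integers with sum $2k$, let $V_a$ be the diagonal matrix with entries $a_j/(2kn_j)$ on $I_j$. There are $\binom{2k-1}{k-1}\le4^{k-1}$ such vectors. Since $\operatorname{tr}V_a=1$, the ellipsoid $\{x:x^TV_a^{-1}x\le1\}$ lies in $\mathbf B_1$ by the Cauchy–Schwarz inequality, as in [17, Lemma 1].

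Conversely, let $x\in\mathbf B_1$, and let $t_j$ be the Euclidean norm of its $j$th block. Since $\sum_jt_j\le1$, there is an admissible $a$ with $a_j\ge\lfloor kt_j\rfloor+1$ for all $j$. Then

$$x^TV_a^{-1}x=\sum_j\frac{2kn_jt_j^2}{a_j}\le\sum_j2n_jt_j\le2\lceil n/k\rceil .$$

Taking $\mathcal A(Q)=2\lceil n/k\rceil\bigoplus_aV_a^{1/2}QV_a^{1/2}$, we obtain the following.

**Proposition 1.** *For $1\le k\le n$ there is an eigenvalue bound of order at most $4^{k-1}n$, multiplicity at most $4^{k-1}$, and ratio at most $2\lceil n/k\rceil$.*

## 4. Deriving lower bounds from a Gaussian representation

Fix a lifting of multiplicity $r$. We start from the lifted points of vectors with $k$ nonzero entries, where $k$ is of order $\log 2r$. From them we build feasible matrices that imitate dense vectors of the same Euclidean length.

Use a partition satisfying (1). Let $\xi^1,\dots,\xi^k$ be independent, with $\xi^j$ uniform on $\{\pm\sqrt{n_j}\,e_i:i\in I_j\}$. Put $\xi=\sum_j\xi^j$, and let $\Omega$ be its finite set of values. Then

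$$\mathbb E\,\xi\xi^T=I,\qquad\|\xi\|^2=n,\qquad\|\xi\|_1\le\sqrt{nk}.$$

In particular, for each $\xi\in\Omega$ there is a feasible $Z_\xi$ with $nk\,\pi(Z_\xi)=\xi\xi^T$.

### 4.1. A product form

Positivity of $\pi$ restricts the cross terms between two lifted points.

**Lemma 1.** *Let $d=r^2$. There are matrices $\Psi_\xi\in\mathbb R^{m\times m}$ and unit vectors $\varphi_\xi\in\mathbb R^d$ such that $\Psi_\xi\Psi_\xi^T$ is feasible and*

$$nk\,\pi(\Psi_\xi\Psi_\zeta^T+\Psi_\zeta\Psi_\xi^T)=\langle\varphi_\xi,\varphi_\zeta\rangle(\xi\zeta^T+\zeta\xi^T)\qquad\text{for all }\xi,\zeta\in\Omega. \tag{2}$$

*Proof.* Choose $a\in\mathbb R^n$ orthogonal to no element of $\Omega$. Write $nk\,\pi^*(aa^T)=C^TC$ with $C\in\mathbb R^{r\times m}$.

For one member of each pair $\pm\xi$, factor $Z_\xi=\Psi_\xi\Psi_\xi^T$. After multiplying $\Psi_\xi$ on the right by an orthogonal matrix, we may assume that $C\Psi_\xi$ vanishes outside its first $r$ columns. Put $\Psi_{-\xi}=-\Psi_\xi$. Then $\varphi_\xi:=C\Psi_\xi/(a^T\xi)$ can be regarded as a vector in $\mathbb R^d$, and it has norm one.

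Let $B$ be the left side of (2). If $y\perp\xi$, then $\operatorname{tr}(\Psi_\xi^T\pi^*(yy^T)\Psi_\xi)=0$. Since $\pi^*(yy^T)\succeq0$, this gives $\pi^*(yy^T)\Psi_\xi=0$, and hence $y^TBy=0$. The same holds if $y\perp\zeta$.

When $\zeta\ne\pm\xi$, the form $y^TBy$ thus vanishes on two distinct hyperplanes. Therefore $B=\kappa(\xi\zeta^T+\zeta\xi^T)$ for a scalar $\kappa$. When $\zeta=\pm\xi$, this holds by construction with $\kappa=1$. Evaluating $a^TBa$ gives $\kappa=\langle\varphi_\xi,\varphi_\zeta\rangle$. □

From now on $\Psi$ and $\varphi$ are viewed as functions of the random vector $\xi$.

### 4.2. Using entropy

The dependence of $\varphi$ on $\xi$ may be arbitrary. However, once a few blocks have been averaged out, no single block matters much. For $S\subset\{1,\dots,k\}$, let $\mathbb E_S$ be the conditional expectation given $(\xi^j)_{j\in S}$. Put $\rho_S=\mathbb E_S[\varphi\varphi^T]$, a positive semidefinite matrix of trace one.

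**Lemma 2.** *For every $\eta>0$ there is a set $S$ with $k-|S|\le(\log d)/\eta$ such that*

$$\mathbb E\,\big\|\rho_S^{1/2}-\rho_{S\setminus j}^{1/2}\big\|^2\le\eta\qquad\text{for all }j\in S.$$

*Proof.* Let $\rho,\sigma\succeq0$ have trace one, with the range of $\rho$ contained in that of $\sigma$. Let $(\lambda_a,p_a)$ and $(\mu_b,q_b)$ be their eigenvalues and orthonormal eigenvectors. The inequality $\lambda\log(\lambda/\mu)\ge2\lambda-2\sqrt{\lambda\mu}$ gives the standard estimate

$$\operatorname{tr}\rho(\log\rho-\log\sigma)=\sum_{a,b}\langle p_a,q_b\rangle^2\lambda_a\log\frac{\lambda_a}{\mu_b}\ge2-2\operatorname{tr}(\rho^{1/2}\sigma^{1/2})=\|\rho^{1/2}-\sigma^{1/2}\|^2 .$$

Let $H(S)=-\mathbb E\operatorname{tr}(\rho_S\log\rho_S)$, which lies in $[0,\log d]$. Since $\mathbb E_{S\setminus j}\,\rho_S=\rho_{S\setminus j}$, the range condition holds for this pair, and

$$H(S\setminus j)-H(S)=\mathbb E\operatorname{tr}\rho_S(\log\rho_S-\log\rho_{S\setminus j})\ge\mathbb E\,\big\|\rho_S^{1/2}-\rho_{S\setminus j}^{1/2}\big\|^2 .$$

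Start from $S=\{1,\dots,k\}$, and delete indices that violate the conclusion one at a time. Each deletion raises $H$ by more than $\eta$, so there are at most $(\log d)/\eta$ deletions. □

### 4.3. From sparse vectors to Gaussian vectors

Set

$$\eta=2^{-12},\qquad k=\lceil2^{26}\log 2r\rceil, \tag{3}$$

and assume $k\le n$. We have not optimized the constants.

**Proposition 2.** *Let $\gamma=(g,g')$ be a standard Gaussian vector in $\mathbb R^n\times\mathbb R^{n-k}$. There are polynomials $Z(\gamma)\in S_m$, $w(\gamma)$ and $h(\gamma)$, of degree at most $2k+2$, such that:*

*(a) $Z(\gamma)\succeq0$ and $w(\gamma)\ge0$ everywhere;*

*(b) $\mathbb EZ$ is feasible, $\mathbb Ew=1$ and $\mathbb Eh\le1/8$;*

*(c) for every $\gamma$ and every $Q\in S_n$ with $\|Q\|_{\rm op}\le1$,*

$$k\,\langle Q,\pi(Z(\gamma))\rangle\ \ge\ w(\gamma)\,\frac{g^TQg}{n}-h(\gamma).$$

*Proof.* **Step 1: Gaussian substitution.** The functions of $\xi^j$ form a space of dimension $2n_j$. In it, the constant $1$ and the coordinates $\xi_i$, $i\in I_j$, are orthonormal. Complete them to an orthonormal basis. Send $1$ to $1$ and $\xi_i$ to $g_i$. Send the other $n_j-1$ basis functions to coordinates of $g'$, using each coordinate of $g'$ once over all blocks.

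Extend this rule multiplicatively to products with one factor from each block, and then linearly. This defines a map $J$ on functions of $\xi$, which we apply entrywise to matrices. It has the following properties.

- It is an isometry: $\mathbb E\|Jf\|^2=\mathbb E\|f\|^2$.
- The polynomial $Jf$ has degree at most $k$ and is affine in each variable. It involves only the blocks on which $f$ depends.
- If $i\in I_j$ and $f$ does not depend on $\xi^j$, then $J(\xi_if)=g_iJf$.

Writing $Jf=f_0+g_if_1$ with $f_0,f_1$ independent of $g_i$, we also get

$$\mathbb E\,g_i^2\|Jf\|^2=\mathbb E\|f_0\|^2+3\,\mathbb E\|f_1\|^2\le3\,\mathbb E\|f\|^2. \tag{4}$$

**Step 2: the matrix $Z$.** Take $S$ from Lemma 2 and write $\rho=\rho_S$. For a scalar function $f$ of $\xi$, define

$$Tf=(T_1f,\dots,T_df)^T:=J\big(\rho^{-1/2}\,\mathbb E_S[f\varphi]\big),$$

where the inverse is taken on the range of $\rho$. For each unit vector $b$ we have $\mathbb E_S(b^T\rho^{-1/2}\varphi)^2\le1$. By Cauchy–Schwarz, $\|\rho^{-1/2}\mathbb E_S[f\varphi]\|^2\le\mathbb E_Sf^2$. Hence

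$$\mathbb E\|Tf\|^2\le\mathbb Ef^2. \tag{5}$$

Apply each $T_a$ entrywise, and put

$$Z_0=\sum_{a=1}^d(T_a\Psi)(T_a\Psi)^T,\qquad R=\mathbb E\,\Psi\Psi^T-\mathbb EZ_0,\qquad Z=Z_0+R.$$

Inequality (5), applied to the entries of $y^T\Psi$, gives $y^TRy\ge0$ for every $y\in\mathbb R^m$. Thus $R\succeq0$ and $Z\succeq0$. Also, $\mathbb EZ=\mathbb E\,\Psi\Psi^T$ is feasible because $\mathcal F$ is convex.

For fixed $\gamma$, each $T_af$ is a linear combination of the values of $f$. So (2) gives

$$nk\,\pi(Z_0)=\sum_aT_a(\xi\varphi^T)\,T_a(\xi\varphi^T)^T=YY^T .$$

Here $Y$ is the $n\times d^2$ matrix whose $i$th row, arranged as a $d\times d$ matrix, is

$$Y_i=J\big(\rho^{-1/2}\,\mathbb E_S[\xi_i\varphi\varphi^T]\big).$$

By (5), $\mathbb E\|Y_i\|^2\le\mathbb E\,\xi_i^2\|\varphi\|^2=1$.

**Step 3: comparison with a rank-one matrix.** Put $\Phi=J(\rho^{1/2})$ and $w=\|\Phi\|^2$, so that $\mathbb Ew=\mathbb E\operatorname{tr}\rho=1$. Let $\widetilde Y$ have rows $g_i\Phi$. Then $\widetilde Y\widetilde Y^T=w\,gg^T$, and $\mathbb E\|\widetilde Y\|^2\le3n$ by (4).

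Let $j\in S$ and $i\in I_j$. Then $Y_i=J(\xi_i\rho^{1/2})$, so $\mathbb E\|Y_i\|^2=1$. With $\Delta_j=\rho^{1/2}-\rho_{S\setminus j}^{1/2}$, the third property of $J$ gives

$$Y_i-g_i\Phi=J(\xi_i\Delta_j)-g_iJ\Delta_j .$$

Since $\sum_{i\in I_j}\xi_i^2=n_j$, Lemma 2 and (4) yield

$$\sum_{i\in I_j}\mathbb E\|Y_i-g_i\Phi\|^2\le2\eta n_j+6\eta n_j=8\eta n_j.$$

By (1), (3) and Lemma 2, the blocks outside $S$ contain at most $(2n/k)(2\log r)/\eta\le\eta n$ indices. For each such index, $g_i$ is independent of $\Phi$, so $\mathbb E\|Y_i-g_i\Phi\|^2\le4$. Altogether,

$$\mathbb E\|Y-\widetilde Y\|^2\le12\eta n,\qquad nk\operatorname{tr}\pi(R)=n-\mathbb E\|Y\|^2\le\eta n. \tag{6}$$

Now let $\|Q\|_{\rm op}\le1$. Since $\pi(R)\succeq0$, we have $nk\langle Q,\pi(R)\rangle\ge-\eta n$. Moreover,

$$|\langle Q,YY^T-\widetilde Y\widetilde Y^T\rangle|\le\|Y-\widetilde Y\|\,(\|Y\|+\|\widetilde Y\|)\le\|Y-\widetilde Y\|^2+2\|Y-\widetilde Y\|\,\|Y\|.$$

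The right side is at most $17\|Y-\widetilde Y\|^2+\|Y\|^2/16$. Hence (c) holds with

$$h=\eta+\frac{17\|Y-\widetilde Y\|^2}{n}+\frac{\|Y\|^2}{16n}.$$

This polynomial has degree at most $2k+2$. By (6), $\mathbb Eh\le205\eta+1/16<1/8$. □

### 4.4. Sharp bounds

The individual matrices $Z(\gamma)$ need not be feasible. However, any average of them that preserves the $N$ numbers $\mathbb EA(Z)$ is feasible. Lemma 3 in the appendix supplies such an average, using only points $\gamma$ close to a prescribed random sample.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $u$ be the bound given by a lifting with $N$ constraints and multiplicity $r$, where $\log2r\le cn$.*

*(a) Suppose that $N\log(rn)\le cn^2$. Let $P$ be the orthogonal projector onto a uniformly random subspace of dimension $\lfloor n/4\rfloor$, and let $Q=2P-I$. With probability at least $1-e^{-cn}$,*

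$$u(Q)\ge\frac{c}{\log2r}\qquad\text{and}\qquad\frac1n\le v_*(Q)\le\frac Cn .$$

*(b) Suppose that $N\log(rn)\le cn$. Let $s$ be uniform in $\{-1,1\}^n$, so that $v_*(ss^T)=1$. With probability at least $1-e^{-cn}$,*

$$u(ss^T)\ge\frac{cn}{\log2r}.$$

*Proof.* Put $L=\lfloor n/4\rfloor$ in case (a), and $L=1$ in case (b). For small $c$, the integer $k$ in (3) is at most $n$, so Proposition 2 applies.

Consider the $M=N+2$ polynomials consisting of $w$, $h$ and the components of $A(Z)$. Their degree is at most $D=2k+2=O(\log2r)$. Since $N\le n^2$, we have $M(D+\log M)=O(N\log(rn))$. The hypotheses of Lemma 3 therefore hold when $c$ is small. The condition $\log2r\le cn$ also lets us assume that $n$ is large.

Draw independent copies $\gamma^{(1)},\dots,\gamma^{(L)}$ of $\gamma$, with first components $g^{(l)}\in\mathbb R^n$. With probability at least $1-e^{-c_0nL}$, Lemma 3 gives a finitely supported probability measure $\nu$ that reproduces the expectations of these $M$ polynomials. Each point $(g,g')$ of its support satisfies

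$$\|g-g^{(l)}\|\le\sqrt n/10\quad\text{for some }l. \tag{7}$$

The matrix $\widehat Z=\int Z\,d\nu$ is positive semidefinite and satisfies $A(\widehat Z)=A(\mathbb EZ)$. So it is feasible. Suppose that $\|Q\|_{\rm op}\le1$ and that $g^TQg\ge3n/8$ on the support of $\nu$. Integrating Proposition 2(c) then gives

$$u(Q)\ge\langle Q,\pi(\widehat Z)\rangle\ge\frac1k\Big(\frac38-\frac18\Big)=\frac1{4k}. \tag{8}$$

(a) Let $P$ project onto the span of $g^{(1)},\dots,g^{(L)}$, which is a uniformly random subspace. Outside an event of probability $e^{-\Omega(n)}$, every $\|g^{(l)}\|$ is at least $0.9\sqrt n$. Then (7) implies

$$g^TQg=\|g\|^2-2\|(I-P)g\|^2\ge(0.64-0.02)n.$$

So (8) holds. Since $\lambda_{\max}(Q)=1$, we have $v_*(Q)\ge1/n$. The upper estimate of $v_*(Q)$ is Lemma 4.

(b) Let $s$ be the sign vector of $g^{(1)}$. Since $\mathbb E\|g^{(1)}\|_1=\sqrt{2/\pi}\,n$, we have $\|g^{(1)}\|_1\ge0.75n$ outside an event of probability $e^{-\Omega(n)}$. Then (7) implies $s^Tg\ge0.65n$. As $0.65^2>3/8$, inequality (8) applies to $Q=ss^T/n$.

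Decreasing $c$ completes the proof in both cases. □

**Corollary 1.** *Let $c$ be as in Theorem 1. The following hold with absolute implied constants.*

*(a) For $1\le r\le2^n$ and $1\le N\le cn^2/\log(rn)$, the best ratio of a lifting with multiplicity at most $r$ and at most $N$ constraints is $\Theta(n/\log2r)$.*

*(b) For $n^2\le m\le2^n$, the best ratio of an eigenvalue bound of order at most $m$ is $\Theta(n/\log m)$.*

*(c) Every Shor relaxation with at most $cn^2/\log n$ quadratic constraints has ratio $\Omega(n)$, whatever the number of auxiliary variables.*

*Proof.* Every ratio is at least one, so the lower bounds are trivial if $n$ is bounded or if $\log2r>cn$. Otherwise they follow from Theorem 1(a), using $N=1$ and $r\le m$ for (b), and $r=1$ for (c). The upper bound in (a) is Proposition 1 with $k=1+\lfloor\log_4r\rfloor$. The upper bound in (b) uses the same choice with $r=\lfloor m/n\rfloor\ge\sqrt m/2$. □

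The failure probability in Theorem 1 is exponentially small. Hence the conclusion also holds for the minimum of polynomially many bounds that satisfy its hypotheses.

The matrices in Theorem 1(b) belong to the easy case $Q\succeq0$. Nesterov's bound

$$v_N(Q)=\max\Big\{\langle Q,X\rangle:\ 0\preceq X\preceq\operatorname{Diag}(v),\ \sum_iv_i\le1\Big\}$$

is exact on them, since $s^TXs\le\sum_iv_i$. Thus an eigenvalue bound that is everywhere at most a constant times $v_N$ must have order $e^{\Omega(n)}$.

### 4.5. Bounds with many constraints

The relaxation studied in [1, 2] is

$$v_+(Q):=\max\Big\{\langle Q,X\rangle:\ X\succeq0,\ \sum_{i,j}|X_{ij}|\le1\Big\}.$$

It is a lifting with $r=1$ and $N=n(n+1)/2$. It shows that the restriction on $N$ in Theorem 1(a) cannot be dropped, even for semidefinite programs of polynomial size.

**Proposition 3.** *The ratio of $v_+$ is $O(n/\log^2n)$.*

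*Proof.* Let $X$ be feasible. Passing to a principal submatrix, assume that it has no zero row. Let $W$ be diagonal with $W_{ii}=\sum_j|X_{ij}|$. Then $\operatorname{tr}W\le1$ and

$$W-X=\sum_{i<j}|X_{ij}|\,(e_i-\operatorname{sign}(X_{ij})e_j)(e_i-\operatorname{sign}(X_{ij})e_j)^T. \tag{9}$$

So $G=W^{-1/2}XW^{-1/2}$ has its spectrum in $[0,1]$. The matrix $K=XW^{-1}$ has norm at most one on $\ell_1$, and $W^{1/2}G=KW^{1/2}$.

For $y=\sin^2\theta$ and an integer $t\ge1$, expanding the Fejér kernel gives

$$y=\frac{\sin^2t\theta}{t^2}+\frac2{t^2}\sum_{a,b=1}^ty\sin^2\big((a-b)\theta\big). \tag{10}$$

For $j\ge1$ we have $\sin j\theta=\sin\theta\;U_{j-1}(\cos\theta)$, where $U_{j-1}$ is the Chebyshev polynomial of the second kind. Thus $y\sin^2j\theta$ equals $y^2q_j(1-y)^2$ for odd $j$, and $(1-y)\,y^2q_j(1-y)^2$ for even $j$. Here $q_j$ is a polynomial of degree at most $j/2$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^j$. Hence $B_j=Kq_j(I-K)$ has norm at most $5^j$ on $\ell_1$.

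Substitute $G$ for $y$ in (10), and multiply on both sides by $W^{1/2}$. The left side becomes $X$. The first term on the right becomes a positive semidefinite matrix of trace at most $t^{-2}$. Its inner product with $Q$ is at most $nt^{-2}v_*(Q)$.

Each nonzero summand becomes $B_jWB_j^T$ or $B_j(W-X)B_j^T$ with $j<t$. By (9) and the definition of $v_*$, its inner product with $Q$ is at most $2\cdot25^t\,v_*(Q)$. Therefore

$$\langle Q,X\rangle\le(nt^{-2}+4\cdot25^t)\,v_*(Q).$$

Take $t=\lceil(\log n)/8\rceil$. □

By Corollary 1(b), an eigenvalue bound whose ratio is as good as that of $v_+$ has order $n^{\Omega(\log n)}$. A factor $\log(rn)$ remains between the hypothesis of Theorem 1(a) and this example.

**Problem 1.** Does Theorem 1(a) hold under the weaker assumption $N\le cn^2$?

## 5. Appendix: cubature and random subspaces

### 5.1. Cubature near a random sample

We use two standard facts about a standard Gaussian vector $\gamma$ in any dimension. A polynomial $p$ of degree at most $D$ satisfies $\mathbb Ep^4\le9^D(\mathbb Ep^2)^2$; see [8, Chapter 5]. A Borel set $E$ satisfies

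$$\Pr(\gamma\in E)\,\Pr(\operatorname{dist}(\gamma,E)\ge t)\le e^{-t^2/4}\qquad(t>0); \tag{11}$$

see [12]. The first fact was applied to random cubature formulas in [6]. Below, the nodes are allowed to move slightly away from the sample, so the sample can be much smaller than the number of polynomials.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $M,D,L\ge1$ be integers with $D\le c_0n$ and $M(D+\log M)\le c_0nL$. Fix $M$ polynomials in $\gamma$ of degree at most $D$, and draw $L$ independent copies of $\gamma$. With probability at least $1-e^{-c_0nL}$, there is a finitely supported probability measure $\nu$ such that $\int p\,d\nu=\mathbb Ep$ for each of the polynomials, and every point of its support is within $\sqrt n/10$ of one of the copies.*

*Proof.* Subtract the means, and choose an orthonormal basis of the span of the resulting polynomials. Collect this basis in a vector $\beta(\gamma)$ of length at most $M$. If the span is zero there is nothing to prove.

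Let $U$ be the union of the balls of radius $\sqrt n/10$ about the copies. We must show that $0\in\operatorname{conv}\beta(U)$. By separation, it suffices to find, for each unit vector $y$, a point of $U$ where $y^T\beta>0$.

The polynomial $p=y^T\beta$ has mean zero and variance one. Hölder's inequality gives $\mathbb E|p|\ge(\mathbb Ep^4)^{-1/2}\ge3^{-D}$. With $\tau=3^{-D}/4$, it follows that

$$2\tau\le\mathbb E\max(p,0)\le\tau+\Pr(p>\tau)^{1/2}.$$

Thus $\Pr(p>\tau)\ge\tau^2$. Put $b=\sqrt{2M}/\tau$. Markov's inequality gives $\Pr(\|\beta\|>b)\le\tau^2/2$. So the set

$$E_y=\{y^T\beta>\tau,\ \|\beta\|\le b\}$$

has Gaussian measure at least $\tau^2/2=9^{-D}/32$. By (11) and independence, for small $c_0$,

$$\Pr(U\cap E_y=\emptyset)\le\big(32\cdot9^De^{-n/400}\big)^L\le e^{-nL/800}.$$

The unit sphere has a $(\tau/b)$-net of size at most $(3b/\tau)^M=\exp(O(M(D+\log M)))$. For small $c_0$ this is at most $e^{nL/1600}$. Hence, with probability at least $1-e^{-nL/1600}$, the set $U$ meets $E_y$ for every $y$ in the net. Finally, if $\|z-y\|\le\tau/b$, then $z^T\beta>0$ on $E_y$. This covers every unit vector $z$. □

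### 5.2. The value of a random reflection

The next estimate is a standard relative of Kashin's theorem [9]. A similar argument, for a random sign matrix, appears in [2].

**Lemma 4.** *For large $n$, the matrix $Q=2P-I$ of Theorem 1(a) satisfies $v_*(Q)\le C/n$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* For a fixed unit vector $x$ we have $\mathbb E\|Px\|\le1/2$. Concentration on the sphere gives $\Pr(\|Px\|>0.55)\le2e^{-c_1n}$, with an absolute constant $c_1>0$.

Take a $1/12$-net of the unit sphere in each coordinate subspace of dimension $q=\lceil c_2n\rceil$. These nets have at most $(25en/q)^q$ points in total. If $c_2$ is small, then with probability $1-e^{-\Omega(n)}$ all these points satisfy $\|Px\|\le0.55$. On this event, $\|Px\|\le\frac{12}{11}\cdot0.55\|x\|=0.6\|x\|$ for every $x$ with at most $q$ nonzero entries.

Now let $x\in\mathbf B_1$. Removing its $q$ largest entries in absolute value leaves a vector of Euclidean norm at most $q^{-1/2}$. Therefore

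$$\|Px\|^2\le(0.6\|x\|+q^{-1/2})^2\le0.48\|x\|^2+4/q,$$

and $x^TQx=2\|Px\|^2-\|x\|^2\le8/q$. □
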